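# Which Single-Output Linear Plants Admit a Globally Convergent Kalman Filter with Bounded Adaptive Innovation Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturating the innovation limits the effect of an outlier on a Kalman filter. It also limits the filter's ability to remove a large error, and adapting the saturation bound is a proposed remedy. This paper determines what adaptation under a fixed ceiling can achieve for noise-free, observable, continuous-time linear plants with one output and a steady-state gain. Let $m$ be the multiplicity of the eigenvalue zero, and $\ell$ the largest multiplicity of a nonzero imaginary eigenvalue. A Kalman gain and a causal adaptation law can be chosen so that the error converges from every initial guess, and after every outlier burst of finite duration, if and only if no eigenvalue has positive real part and $m\le\max\{3,\ell+1\}$. Otherwise, every stabilizing gain has an initial error that no adaptation can keep bounded. Adaptation therefore overcomes Fuller's obstruction for three integrators and handles repeated oscillatory modes of any order, but it cannot handle a plain chain of four integrators.

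**Index Terms.** Kalman filter, innovation saturation, measurement outlier, global convergence, fundamental limits.

## I. Introduction

A Kalman filter (KF) corrects its estimate in proportion to the innovation, so a faulty sensor can move the estimate arbitrarily far in a short time. Clipping the innovation prevents this. However, a large innovation can also mean that the estimate is wrong, and then clipping withholds a necessary correction.

Fang, Haile and Wang [1] address this conflict by keeping the Riccati gain and letting the saturation bound adapt. Their bound stays below a fixed ceiling and collapses when the innovation remains large. They report recovery from long outlier bursts and poor initial guesses, and they describe exact stability conditions as possibly out of reach. Their own condition, for noise-free linear plants, forces the plant to be exponentially stable (Remark 1). This leaves open which plants the architecture can serve at all.

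*Literature review.* Clipped corrections go back at least to Masreliez and Martin [2], with later versions in [3]–[5]. The stubborn observers of [6], [7] converge globally because their threshold may grow without limit as the innovation grows. Under a ceiling, as in [1], the correction remains uniformly bounded throughout a burst of any amplitude.

With a constant bound and one output, the error dynamics form the same loop as saturated linear feedback. Fuller [8] and Sussmann and Yang [9] proved that this loop cannot be globally stable for three or more integrators. Positive results cover plants containing a double integrator [10] and one double oscillator [11]. General bounded feedback can stabilize any stabilizable plant without exponentially growing modes [12], but it is free to choose the sign of its input. An adaptive bound can only reduce the size of a correction whose sign and direction are already fixed. We know of no earlier characterization under this constraint.

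Several ideas below have precedents. We follow successive zero crossings, as in [8], [9], and signs of derivatives, as in oscillation theory [13]. Periodic gains [14] and dither [15] motivate our use of oscillation. The gain construction uses Kalman's inverse optimality argument [16].

*Statement of contribution.* We study the innovation-saturated KF (IS-KF) on noise-free, observable, continuous-time linear plants with one output. Let $m$ and $\ell$ be as in the abstract. We prove that some steady-state Kalman gain and some bounded adaptation law give global convergence exactly when the plant has no eigenvalue with positive real part and

$$m\le\max\{3,\ \ell+1\}.\tag{1}$$

The contribution is three-fold. First, we prove necessity against all bounded corrections that have the sign of the innovation, even those chosen with knowledge of the true error. This includes gating and redescending rules. Second, we show that short, well-timed openings of the bound overcome Fuller's obstruction for three integrators. Third, we show how an oscillatory error can be used to obtain corrections of both signs and can then be removed, whatever its multiplicity.

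*Organization.* Section II sets up the filter and proves necessity. Sections III and IV construct convergent filters. Section V gives the exact condition, Section VI an application example, and Section VII the conclusion.

*Notation:* We write $j=\sqrt{-1}$, $\mathrm{sat}_\sigma(r)=\max\{-\sigma,\min\{\sigma,r\}\}$ and $\hat g(\nu)=\int \mathrm e^{-j\nu t}g(t)\,dt$. For a differential equation of order $k$, the *jet* of a solution is its value together with its first $k-1$ derivatives. We often use Dirichlet's approximation theorem: for finitely many real $\nu$, there are arbitrarily large $\tau$ with all $\mathrm e^{j\nu\tau}$ as close to $1$ as desired.

## II. IS-KF with a Bounded Adaptive Saturation

### A. IS-KF Architecture

Consider the plant and filter

$$\dot x_t=Ax_t,\qquad y_t=Cx_t+d_t,\qquad \dot{\hat x}_t=A\hat x_t+K\,\mathrm{sat}_{\sigma_t}(y_t-C\hat x_t).$$

Here $x_t\in\mathbb R^n$, the output is scalar, $(A,C)$ is observable, and $d$ is a locally integrable outlier signal. The gain $K$ is *stabilizing*, meaning that $A-KC$ is Hurwitz. This holds for every steady-state Kalman gain with weights $Q>0$, $R>0$.

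Fix a ceiling $\bar\sigma>0$. An *adaptation law* chooses $\sigma_t\in[0,\bar\sigma]$ causally from the innovation. The law of [1] has this form, and our $\sigma$ is their $\sqrt\sigma$.

The error $e=\hat x-x$ satisfies

$$\dot e=Ae-Kv,\qquad v=\mathrm{sat}_\sigma(r),\qquad r=Ce-d.\tag{2}$$

For $d=0$, call an input $v$ *admissible* if

$$vr\ge0,\qquad |v|\le\min\{\bar\sigma,|r|\}\tag{3}$$

along the resulting trajectory. Every law produces an admissible input. Conversely, an admissible input is produced by the schedule $\sigma=|v|$, because (2) has unique solutions. To *coast* is to use $v=0$. We take $d=0$ unless stated otherwise, and use the symmetry $(e,v)\mapsto(-e,-v)$ freely.

### B. Modal Form

Let $\mathcal N$ be the set of real $\nu$ for which $j\nu$ is an eigenvalue of $A$, with algebraic multiplicity $m_\nu$. Put $m=m_0$ and $\ell=\max_{\nu\ne0}m_\nu$, each taken to be zero if there is no such eigenvalue.

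Suppose that no eigenvalue has positive real part. Let $\chi$ and $\chi_K$ be the characteristic polynomials of $A$ and $A-KC$. Then

$$C(sI-A)^{-1}K=\frac{\chi_K(s)}{\chi(s)}-1=\sum_{\nu\in\mathcal N}\sum_{k=1}^{m_\nu}\frac{c_{\nu,k}}{(s-j\nu)^k}+\text{a stable part}.$$

The leading coefficients $c_\nu=c_{\nu,m_\nu}$ are nonzero because $\chi_K$ is Hurwitz. If $m\ge1$, then $c_0>0$, since $\chi_K(s)$ and $\chi(s)/s^m$ are positive at $s=0$.

Let $K_\nu$ be the spectral component of $K$ at $j\nu$. Since $c_\nu\ne0$, the vectors $(A-j\nu I)^{k-1}K_\nu$, $1\le k\le m_\nu$, form a basis of the generalized eigenspace. In this basis the coordinates of $e$ are $\mathrm e^{j\nu t}Z_\nu^{(m_\nu-k)}$, where $Z_{-\nu}=\overline{Z_\nu}$ and

$$Z_\nu^{(m_\nu)}=-\mathrm e^{-j\nu t}v,\qquad r=\sum_\nu \mathrm e^{j\nu t}\sum_{k=1}^{m_\nu}c_{\nu,k}Z_\nu^{(m_\nu-k)}+Ce_s.\tag{4}$$

The remaining component $e_s$ is the state of an exponentially stable system driven by $v$.

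Write $Y=Z_0$ and $\alpha_\nu=Z_\nu^{(m_\nu-1)}$. During coasting each $Z_\nu$ is a polynomial and $\alpha_\nu$ is constant. An input changes $\alpha_\nu$ by $-\hat v(\nu)$. We may reset the time origin, which changes each $\alpha_\nu$ only by a factor of modulus one.

### C. Stability Analysis

**Theorem 1.** *Let $K$ be stabilizing. Suppose that $A$ has an eigenvalue with positive real part, or that $m\ge\max\{4,\ell+2\}$. Then there is an initial error from which $e_t$ is unbounded for every measurable $v$ with $|v|\le\bar\sigma$ and $vr\ge0$.*

*Proof:* If $w^*A=\lambda w^*$ with $w\neq0$ and $\operatorname{Re}\lambda>0$, then $|w^*e|$ grows exponentially once it exceeds $|w^*K|\bar\sigma/\operatorname{Re}\lambda$. So assume there is no such eigenvalue, and rescale to $\bar\sigma=1$.

For a large $\Lambda$, take

$$Y^{(k)}(0)=\Lambda^{m-k}\quad(1\le k\le m-2),\qquad Y^{(m-1)}(0)=0.$$

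Set the other modes to zero, and choose $Y(0)$ so that $r(0)=0$. Implied constants below depend only on $A$, $C$, $K$. Define

$$N_k(t)=\max_{[0,t]}|Y^{(k)}|,\qquad F_{m-1}(t)=\Lambda+\int_0^t|v|,\qquad F_k(t)=\Lambda^{m-k}+\int_0^tF_{k+1}.$$

Then $N_k\le F_k$ for $1\le k\le m-1$. Also $|Z_\nu^{(m_\nu-k)}|\le F_{m-k}$ for $\nu\ne0$ and $1\le k\le m_\nu$. Since $m_\nu\le m-2$, differentiating (4) gives, almost everywhere,

$$|\dot r/c_0-\dot Y|\le B(t):=C_1\sum_{k=2}^{m-1}F_k(t)\tag{5}$$

for a constant $C_1$.

We construct successive zeros $0=t_0<t_1<\cdots$ of $r$, with $(-1)^ir>0$ on the *lobe* $(t_i,t_{i+1})$, such that for $1\le k\le m-2$,

$$(-1)^iY^{(m-1)}(t_i)\ge0,\qquad (-1)^iY^{(k)}(t_i)=N_k(t_i)\ge\tfrac32N_k(t_{i-1}).\tag{6}$$

For $i=0$ the last inequality is omitted, and the rest holds by construction. Suppose (6) holds up to $t_i$.

*Step 1: shape of a lobe.* By symmetry, consider an interval on which $v\ge0$ and which starts at a zero of even index. Initially $\dot Y,\dots,Y^{(m-1)}$ are nonnegative, and throughout $Y^{(m)}\le0$. Let $\tau_k$ be the time, if any, at which $Y^{(k)}$ turns negative. Downward induction shows that $\tau_{m-1}\le\dots\le\tau_1$ and that $Y^{(k)}$ stays negative after $\tau_k$. Hence, for $1\le k\le m-2$, the function $Y^{(k)}$ equals $N_k$ until it reaches a peak $P_k$ at $\tau_{k+1}$. Afterwards it is decreasing and concave.

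*Step 2: the remainder is small.* Let $t\ge t_i$, with $(-1)^iv\ge0$ on $(t_i,t)$. We claim that

$$\int_0^tN_{k+1}\le8\int_0^t|Y^{(k+1)}|=O(N_k(t)),\qquad 1\le k\le m-3.\tag{7}$$

In each lobe, $N_{k+1}=|Y^{(k+1)}|$ except while $Y^{(k+1)}$ falls from $P_{k+1}$ to $-P_{k+1}$. By concavity, this fall lasts at most four times as long as its part above $P_{k+1}/2$. This proves the inequality. The variation of $Y^{(k)}$ over a full or partial lobe is at most four times the final value of $N_k$. These values have a geometric sum by (6), which proves (7).

Next, put $g=|Y^{(m-1)}(t)|$. Since $|Y^{(m)}|\le1$ and $Y^{(m-1)}(0)=0$, we have $t\ge g$, and $Y^{(m-2)}$ changes by at least $g^2/2$ on $[t-g,t]$. Thus $g\le2\sqrt{N_{m-2}(t)}$. On each lobe, $\int|v|$ is the absolute change of $Y^{(m-1)}$. Another geometric sum, together with $N_{m-2}\ge\Lambda^2$, gives

$$F_{m-1}=O\big(\sqrt{N_{m-2}}\big)=O(N_{m-2}/\Lambda).$$

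If $F_{k+2}=O(N_{k+1}/\Lambda)$ on $[0,t]$, then (7) and $N_k\ge\Lambda^{m-k}$ give $F_{k+1}=O(N_k/\Lambda)$. So this estimate holds for $1\le k\le m-2$. Because $N_k\le F_k$, it follows that $B=O(N_1/\Lambda)$. Fix $\Lambda$, independently of $i$ and $v$, so that

$$B(t)\le N_1(t)/9.\tag{8}$$

*Step 3: the speed grows.* By symmetry take $i$ even. By (5), (6), (8) and continuity, $r$ increases just after $t_i$. Let $t_{i+1}\le\infty$ be its next zero. Then Steps 1 and 2 apply on this lobe. Up to $\tau_2$ we have $\dot r\ge\frac89c_0N_1$. If $t_{i+1}=\infty$, either $\tau_2=\infty$ and $r\to\infty$, or $\dot Y\to-\infty$. In both cases the theorem is proved.

Otherwise $D=t_{i+1}-\tau_2>0$. Put $\phi(s)=P_1-\dot Y(\tau_2+s)$. Then $\phi(0)=\phi'(0)=0$. Moreover, $\phi'$ is convex, because $m\ge4$ and $Y^{(4)}\le0$ after $\tau_2$. Therefore $\phi(s)/s^2$ is nondecreasing, and $\int_0^D\phi\le D\phi(D)/3$. Since $r(t_{i+1})\le r(\tau_2)$, integrating (5) gives

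$$0\ge P_1-\tfrac13\phi(D)-\tfrac19\max\{P_1,\ \phi(D)-P_1\}.$$

This forces $\phi(D)\ge\frac52P_1$, that is, $-\dot Y(t_{i+1})\ge\frac32P_1$.

*Step 4: the higher derivatives grow.* Let $2\le k\le m-2$, and suppose $-Y^{(k-1)}(t_{i+1})\ge\frac32P_{k-1}$. Put $f=Y^{(k)}$ and $g=|f'(\tau_k)|>0$. By concavity, $|f'|\le g$ on $[\tau_{k+1},\tau_k]$ and $|f'|\ge g$ afterwards. Hence

$$P_{k-1}\ge\int_{\tau_{k+1}}^{\tau_k}f\ge\frac{P_k^2}{2g},\qquad \frac52P_{k-1}\le\int_{\tau_k}^{t_{i+1}}|f|\le\frac{f(t_{i+1})^2}{2g}.$$

Thus $-f(t_{i+1})\ge\sqrt{5/2}\,P_k\ge\frac32P_k$, and (6) holds at $t_{i+1}$. If the construction never stops, then $N_1(t_i)\to\infty$, so the error is unbounded. $\bullet$

**Remark 1.** At steady state, test the matrix inequality $S_t\ge0$ of [1, Theorem 1] on vectors $(e,Ce,0)$. Together with the Riccati equation, this gives $A^\top P^{-1}+P^{-1}A\le-\alpha P^{-1}$. That condition therefore covers only Hurwitz $A$. $\bullet$

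## III. IS-KF for Plants without Repeated Oscillatory Modes

From here through Section IV, no eigenvalue of $A$ has positive real part.

### A. IS-KF Architecture

Let $\mathcal E$ be an ellipsoid centered at zero that is invariant for $\dot e=(A-KC)e$ and on which $|Ce|\le\bar\sigma$. Call $K$ *recovering* if every error can be steered into $\mathcal E$ in finite time by an admissible input.

For a recovering gain, fix one such input $v^e$ for each $e\notin\mathcal E$. The adaptation law repeats two steps.

1. Use $\sigma=\bar\sigma$ for one time unit. From $r$ and $v$ on this interval, compute the observability-Gramian reconstruction $e^\sharp$ of the error at its end.
2. If $e^\sharp\notin\mathcal E$, run the finite schedule $\sigma=|v^{e^\sharp}|$.

Suppose $d$ vanishes after a finite time. Every schedule ends, so eventually the first step sees no outlier and $e^\sharp$ is exact. The error then enters $\mathcal E$. From that time on, the filter is the linear one and converges exponentially. It remains to find recovering gains.

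### B. Stability Analysis

We first collect three elementary maneuvers. Put $M=\max\{m,\ell\}$ and

$$q(t)=\sum_{m_\nu=M}c_\nu\alpha_\nu \mathrm e^{j\nu t}.$$

**Lemma 1.** *Let $M\ge2$.*

*(i) From any $e\ne0$, some admissible input makes $q\not\equiv0$.*

*(ii) Fix the initial state and $L,\delta>0$. For large $T$, after coasting on $[0,T]$, every input on $[T,T+L]$ with $|v|\le\bar\sigma$ and $vq\ge\delta|v|$ is admissible. Here $q$ is formed from the initial $\alpha_\nu$.*

*(iii) Let $m>\ell$, $\alpha_0>0$ and $\eta>0$. For all small $\mu\ge0$, one can admissibly reach a state, continuous in $\mu$, in which $\alpha_0=-\mu$, $Y^{(k)}>0$ for $k\le m-2$, and every other $\alpha_\nu$ has moved by at most $\eta$.*

*Proof:* For (i), observability gives a coasting time at which $r\ne0$. A short, small pulse there changes every $\alpha_\nu$.

For (ii), equation (4) gives $r=T^{M-1}\big(q/(M-1)!+o(1)\big)$ on the window, uniformly over $|v|\le\bar\sigma$.

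For (iii), coast for a long time and then apply $v=\alpha_0/L$ for $L$ time units, with $L$ large. This is admissible by (ii). It brings $\alpha_0$ to zero, leaves the lower derivatives of $Y$ positive, and moves the other $\alpha_\nu$ by $O(1/L)$. Prolonging the input slightly gives $\alpha_0=-\mu$. $\bullet$

**Theorem 2.** *Let $\ell\le1$. A stabilizing gain is recovering in each of these cases:*

- *$m\le1$ and $\operatorname{Re}c_\nu>0$ for all $\nu\in\mathcal N$;*
- *$m=2$;*
- *$m=3$ and $c_{0,2}>0$.*

*Proof:* Let $m\le1$, and take $v=\theta r$ with $\theta>0$ small. The simple eigenvalues $j\nu$ move to $j\nu-\theta c_\nu+O(\theta^2)$, and the spectral projections vary continuously. So $A-\theta KC$ is Hurwitz, and its transition matrices are bounded uniformly in $t\ge0$ and small $\theta$. For a given initial error, the input is therefore admissible once $\theta$ is small enough.

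Now let $m\in\{2,3\}$. By Lemma 1(i) and symmetry, assume $\alpha_0>0$. On a late window of length $L$, apply $\bar\sigma/2$ plus a real combination of the functions $\mathrm e^{j\nu t}$, $\nu\in\mathcal N\setminus\{0\}$. Their Gram matrix is $LI+O(1)$, so a combination of size $O(1/L)$ sets all these $\alpha_\nu$ to zero. For large $L$, this input is admissible by Lemma 1(ii) and leaves $\alpha_0<0$.

Reverse signs and apply Lemma 1(iii) with a small $\eta$. The oscillatory states are now $O(\eta)$. Under coasting, $Y$ reaches zero at a time that tends to infinity as $\mu\to0$, so $e_s$ is then $o(1)$. If $m=2$, the whole error at that time is $O(\eta)+o(1)$, and we are done.

Let $m=3$, and put $a=c_{0,2}/c_0>0$. Reverse signs again, and measure time $\tau$ from the predicted zero of $Y$. Before this zero,

$$Y=V\tau+\tfrac12\mu\tau^2,$$

where $V$ is continuous in $\mu$ and has a positive limit as $\mu\to0$. Apply a constant pulse with integral $(1+\rho)\mu$ on $[-3a/4,-a/4]$. Afterwards,

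$$Y=V\tau+\tfrac12\mu\tau^2-\tfrac12(1+\rho)\mu\left[(\tau+a/2)^2+a^2/48\right].$$

This parabola has second derivative $-\rho\mu$. With $\lambda=\mu/V$, its slope at its larger zero equals $-\rho V$ when

$$\rho^2=\left(1-\tfrac12(1+\rho)a\lambda\right)^2-\tfrac{13}{48}a^2\lambda^2\rho(1+\rho).$$

The implicit function theorem gives a solution $\rho=1-a\lambda+O(\lambda^2)<1$. The larger zero $T$ is continuous in $\mu$ and tends to infinity as $\mu\to0$. We can thus repeat the pulse every $T$ time units, each time multiplied by $-\rho$. The crossing speeds are $\rho^iV$.

By Dirichlet's theorem, there are arbitrarily small $\mu$ with $\operatorname{Re}\mathrm e^{j\nu T}\ge0$ for all $\nu\in\mathcal N$. The increments of $\alpha_\nu$ form a geometric series with ratio $-\rho \mathrm e^{-j\nu T}$, so their partial sums are $O(\mu)$. For such small $\mu$, the oscillatory and stable states remain $O(\eta)$ from the first pulse on.

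During the $i$th pulse, $\tau+a\ge a/4$ and

$$r/c_0=(-\rho)^iV\big(\tau+a+O(\lambda)\big)+O(\eta),\qquad |v|\le4\lambda\rho^iV/a.$$

Hence the pulses are admissible as long as $\rho^iV\ge C_2\eta$, for a constant $C_2$ independent of $\eta$. When this first fails, coast to the crossing. The whole error is then $O(\eta)$, so it lies in $\mathcal E$ for small $\eta$. $\bullet$

## IV. IS-KF for Plants with Repeated Oscillatory Modes

Let $\ell\ge2$, and let $\omega>0$ be the largest frequency with $m_\omega=\ell$. We keep the adaptation law of Section III-A.

### A. Steering the Envelope

Suppose $r$ is dominated by $2\operatorname{Re}(cz\,\mathrm e^{j\omega t})$, where $c=c_\omega$ and the envelope $z=Z_\omega$ varies slowly. Pulses with the sign of $r$ can then move $z^{(\ell-1)}$ only into a half-plane. This motivates the following definition.

Let $z$ be a complex function on a compact interval, of class $C^{\ell-1}$ and piecewise $C^\ell$. Call it a *$c$-path* if the interval splits into finitely many closed pieces, on each of which either $z^{(\ell)}\equiv0$ or

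$$\operatorname{Re}\big(\bar c\,\bar z\,z^{(\ell)}\big)<0.\tag{9}$$

Pieces of the second kind are *active*, and we require at least one.

Let $\mathcal C_\ell$ be the set of $c$ with two properties:

- some $c$-path starts and ends at the jet of the constant $1$;
- $\operatorname{Re}(\bar c(j\kappa)^\ell)<0$ for some $\kappa\in\{1,-1\}$, so that $\mathrm e^{j\kappa s}$ is a $c$-path.

This set is open, and it is invariant under positive scaling and conjugation.

**Lemma 2.** *The closure of $\mathcal C_\ell$ contains $j$ and $-j$. For $c\in\mathcal C_\ell$, any two jets with nonzero values are joined by a $c$-path.*

*Proof:* We begin with the second claim. Add to a $c$-path the function $\vartheta p_0+(1-\vartheta)p_1$. Here $p_0,p_1$ are small polynomials of degree below $\ell$, and the smooth cutoff $\vartheta$ falls from $1$ to $0$ inside an active piece. The result is again a $c$-path. Thus any two jets near that of the constant $1$ are joined.

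The class of $c$-paths is invariant under $z(s)\mapsto\beta z(\lambda s)$ for $\beta\ne0$ and $\lambda>0$. Since $\mathbb C\setminus\{0\}$ is connected, the jets of any two nonzero constants are joined. A time dilation fixes these jets and brings any jet with nonzero value arbitrarily close to one of them. This proves the second claim.

For the first claim, we build a real function $\xi$ and perturb it.

*The real function.* Let $p$ be monic of degree $\ell-1$, with $\ell-1$ simple zeros in $(0,1)$. Put $\xi=p$ on $[0,1]$. All derivatives of $p$ up to order $\ell-1$ are positive at $1$. By Descartes' rule, $p(s)-(s-1)^\ell/\ell!$ has exactly one zero beyond $1$, and it is simple. Let $\xi$ follow this function until just before that zero, and then continue with $\xi^{(\ell)}=0$ through a simple zero $s_*$.

Extend $\xi$ at both ends, without further zeros, to the jet of a constant $\pm1$. Signed exponentials of Hermite interpolants do this. The function $a=\xi^{(\ell)}/\xi$ is bounded and vanishes near the zeros of $\xi$.

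*The adjoint equation.* Let $\Psi$ be the solution space of $(-1)^\ell\psi^{(\ell)}=a\psi$. Put $\delta=-(-1)^{\ell/2}$ for even $\ell$, and $\delta=0$ for odd $\ell$. We claim that

$$0\ne\psi\in\Psi,\quad \xi\psi\ge0\ \text{everywhere}\quad\Longrightarrow\quad-\delta\int\xi^{(\ell)}\psi>0.\tag{10}$$

On $[0,1]$, such a $\psi$ is a polynomial of degree below $\ell$ that vanishes at the zeros of $p$. So $\psi=\beta p$ there, with $\beta>0$.

If $\ell$ is even, then $\xi\in\Psi$, so $\psi=\beta\xi$ everywhere. Integration by parts turns the last expression in (10) into $\beta\int(\xi^{(\ell/2)})^2>0$.

If $\ell$ is odd, then $\psi^{(\ell)}=-a\psi\ge0$ on $[1,s_*]$. Hence $\psi(s_*)\ge\beta p(s_*)>0$. This is impossible, because $\xi$ changes sign at $s_*$. So (10) holds in both cases.

*The perturbation.* Let $\mathcal I$ be the interval with small open neighborhoods of the zeros of $\xi$ removed, so that $a=0$ off $\mathcal I$. By compactness of the unit sphere of $\Psi$, we can take these neighborhoods so small that (10) holds with "on $\mathcal I$" in place of "everywhere". The convex function

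$$\psi\mapsto\int_{\mathcal I}\mathrm e^{-\xi\psi}-\delta\int\xi^{(\ell)}\psi$$

then tends to infinity along every ray in $\Psi$. It therefore has a minimizer $\psi_*$.

Put $\theta=\mathrm e^{-\xi\psi_*}$ on $\mathcal I$, and $\theta=0$ elsewhere. Stationarity says that $\theta\xi+\delta\xi^{(\ell)}$ is orthogonal to $\Psi$. Consequently,

$$\zeta^{(\ell)}-a\zeta=-\theta\xi-\delta\xi^{(\ell)}$$

has a solution with zero jets at both ends. For $z=\xi+j\varepsilon\zeta$ and $c=j+\varepsilon\delta$, we obtain

$$\operatorname{Re}\big(\bar c\,\bar z\,z^{(\ell)}\big)=-\varepsilon\theta\xi^2+O(\varepsilon^3).$$

For small $\varepsilon>0$, this is negative on $\mathcal I$, while $z^{(\ell)}=0$ off $\mathcal I$. So $z$ is a $c$-path between constants $\pm1$. At most two copies of $\pm z$ give the required loop. The second defining property of $\mathcal C_\ell$ follows by substitution. Hence $j+\varepsilon\delta\in\mathcal C_\ell$ for all small $\varepsilon>0$, and conjugation handles $-j$. $\bullet$

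### B. Kicks

We need pulses that act on the frequency $\omega$ and leave most other modes alone. Put $h=\pi/\omega$. If $\nu$ is not an odd multiple of $\omega$, then $-\mathrm e^{-j\nu h}\ne1$, so zero lies in the convex hull of its powers. Some nonzero polynomial with nonnegative coefficients therefore vanishes at this point.

Multiply these polynomials over all such $\nu\in\mathcal N$, multiply by $(1+X)^2$, and remove any power of $X$. This gives $\sum_kw_kX^k$ with $w_k\ge0$ and $w_0>0$. For $0<\Delta<h/2$, define

$$W=\sum_k(-1)^kw_k\mathbf 1_{[kh-\Delta,\,kh+\Delta]},$$

with the $w_k$ scaled so that $\hat W(\omega)=1$. Then $\int W=\int tW=0$. Also $\hat W(\nu)=0$ for each $\nu\in\mathcal N$ that is not an odd multiple of $\omega$.

The functions $t$ and $\mathrm e^{-j\nu t}$, $\nu\in\mathcal N\cup\{0\}$, are linearly independent on $[-\Delta,\Delta]$. So we can prescribe $\int tg$ and conjugate-symmetric values $\hat g(\nu)$ for a bounded real *corrector* $g$ supported there, with $g$ linear in these data. Unspecified data are taken to be zero.

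A *kick* of strength $b>0$ at time $t_0$ is the input $b(W+g)(t-t_0)$, where $|g|\le w_0$. It has the sign of $\cos\omega(t-t_0)$ and is supported within $\Delta$ of the extrema of this cosine.

### C. Stability Analysis

**Theorem 3.** *Let $\ell\ge2$ and $m\le\ell+1$. A stabilizing gain is recovering if*

$$c_\omega\in\mathcal C_\ell,\qquad\sum_{|\nu|<\omega,\ m_\nu=\ell}|c_\nu|<\tfrac12|c_\omega|.\tag{11}$$

*Proof:* We first make the frequency $\omega$ dominate the innovation. We then steer its envelope with Lemma 2, using the correctors to remove the other modes.

*Step 1: exciting the frequency $\omega$.* By Lemma 1(i), assume $q(t_*)\ne0$ for some $t_*$. Apply $N$ disjoint narrow pulses of height $\bar\sigma\operatorname{sign}q(t_*)$ at times $T+t_*+\tau_i$. Choose $T$ and the $\tau_i$ by Dirichlet's theorem, so that all $\mathrm e^{j\nu T}$ and $\mathrm e^{j\nu\tau_i}$ are close to $1$. For large $T$, the pulses are admissible by Lemma 1(ii). The change in each $\alpha_\nu$ has modulus between $0.9\int|v|$ and $\int|v|$. For large $N$, all $\alpha_\nu$ are therefore nonzero and $|\alpha_\nu|\le\frac32|\alpha_\omega|$.

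*Step 2: removing the competing growth.* We reach a state in which

$$\alpha_\omega\ne0,\quad\text{and each }Z_\nu,\ \nu\ne\pm\omega,\text{ has degree at most }\ell-2\text{ under coasting}.\tag{12}$$

First let $m\le\ell$. By (11), the other terms of $q$ total less than half the amplitude of its $\omega$-component. Choose $\Delta$ with $\cos\omega\Delta>3/4$. On a late window, put $N$ disjoint kicks of a fixed small strength $b$ at maxima of this component. They are admissible by Lemma 1(ii). Since $\hat W(\nu)=0$ for $|\nu|<\omega$, correctors of size $O(1/N)$ set all these $\alpha_\nu$ to zero. Meanwhile $\alpha_\omega$ changes by $Nb$ in modulus. For large $N$ this gives (12).

Now let $m=\ell+1$. By symmetry, apply Lemma 1(iii), keeping $|\alpha_\nu|\le2|\alpha_\omega|$, and reset time. Coast to the positive zero $T$ of

$$Y(t)=\sum_{k<\ell}Y^{(k)}(0)\frac{t^k}{k!}-\mu\frac{t^\ell}{\ell!}.$$

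As $\mu\to0$, we have $T\to\infty$ with $\mu T$ bounded. Hence $Y^{(k)}(T)=O(T^{\ell-1-k})$ for $1\le k\le\ell$. On a window $[T,T+L]$ of fixed length, under any bounded input, the zero mode thus contributes only $O(T^{\ell-2})$ to $r$. The modes of multiplicity $\ell$ contribute at order $T^{\ell-1}$, so the same kicks are admissible.

We additionally require

$$\int v=-\mu,\qquad\int(t-T)v\,dt=-Y^{(\ell-1)}(T).$$

These conditions set $Y^{(\ell)}$ and $Y^{(\ell-1)}$ to zero. They need correctors of size $O((1+\mu L)/N)$. Choose $N$, then $L$, then $\mu$. This gives (12).

*Step 3: a plan in slow time.* Reset time, and put $n_\nu=\min\{m_\nu,\ell\}$. Fix a small $\alpha_f>0$. By Lemma 2, there is a $c_\omega$-path $z$ on an interval $[0,S]$ with five consecutive parts:

1. $z=\alpha_\omega s^{\ell-1}/(\ell-1)!$ on $[0,1]$;
2. a connection to the jet of $\mathrm e^{j\kappa s}$ at $0$;
3. $N$ full turns of this rotation, for a new large integer $N$;
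4. a connection to the last part;
5. $z=\alpha_f(s-S)^{\ell-1}/(\ell-1)!$ on $[S-1,S]$.

Up to translation, the connections do not depend on $N$.

On active pieces write $-z^{(\ell)}=b(s)\mathrm e^{-j\varphi(s)}$, with $b>0$ and $0\le\varphi<2\pi$. Put $b=0$ elsewhere. Condition (9) says that $\operatorname{Re}(c_\omega z\,\mathrm e^{j\varphi})>0$. During the rotation, $b=1$ and $z\,\mathrm e^{j\varphi}$ is constant. So there are $\Delta,\delta_0>0$, independent of $N$, such that on active pieces

$$\operatorname{Re}\big(c_\omega z\,\mathrm e^{j(\varphi+\omega\tau)}\big)\ge\delta_0\qquad(|\tau|\le\Delta).\tag{13}$$

Use the kicks belonging to this $\Delta$.

For $\nu\in\mathcal N$, define $z_\nu$ by

$$z_\nu^{(n_\nu)}=-b\big[\hat W(\nu)\mathrm e^{-j\nu\varphi/\omega}+\gamma_\nu\big],\tag{14}$$

with $z_\nu=Z_\nu^{(n_\nu-1)}(0)\,s^{n_\nu-1}/(n_\nu-1)!$ on $[0,1]$. The functions $\gamma_\nu=\overline{\gamma_{-\nu}}$ will be supported on the rotation.

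If $n_\nu=\ell$, take $\gamma_\nu=0$. Then $z_\omega=z$, and (12) gives $z_\nu\equiv0$ for all such $\nu\ne\pm\omega$.

If $n_\nu<\ell$, we want $z_\nu$ to have zero jet at $S$. This prescribes its jets at both ends of the rotation, independently of $N$. During the rotation, the first term in (14) is zero or a multiple of $\mathrm e^{jk\kappa s}$ with $k$ odd. It therefore has a $2\pi$-periodic particular solution. Add a Hermite interpolant to match the two jets. The interval has length $2\pi N$, so the resulting $\gamma_\nu$ is $O(1/N)$. Fix $N$ so large that correctors with data of this size satisfy $|g|\le w_0/2$.

*Step 4: realizing the plan.* Fix a multiple $L$ of $2\pi/\omega$ large enough to keep the following kicks disjoint. Let $T$ be large, and put $s_i=iL/T$. Whenever $s_i$ is in an active piece, apply a kick of strength $Lb(s_i)/T$ at time

$$t_i=iL+\varphi(s_i)/\omega,$$

with corrector data $\hat g_i(\nu)=\mathrm e^{j\nu t_i}\gamma_\nu(s_i)$. If $m=\ell+1$, replace the datum at $\nu=0$ by $\hat g_i(0)=0$ and $\int tg_i=-\gamma_0(s_i)$. In that case $Y^{(\ell)}$ is $O(1/T)$ during kicks and zero between them.

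The $i$th kick changes $Z_\nu^{(n_\nu-1)}$ by exactly $(L/T)z_\nu^{(n_\nu)}(s_i)$. Convergence of Riemann sums, followed by integration, gives

$$T^{k+1-n_\nu}Z_\nu^{(k)}(Ts)\to z_\nu^{(k)}(s)\qquad(k<n_\nu),\tag{15}$$

uniformly on $[0,S]$. Hence, by (4),

$$r(t)=T^{\ell-1}\left[2\operatorname{Re}\big(c_\omega z(t/T)\mathrm e^{j\omega t}\big)+o(1)\right].$$

By (13), $r$ has the sign of $v$ and size of order $T^{\ell-1}$ on the support of $v$. Since $|v|=O(1/T)$, the input is admissible for large $T$.

It remains to make the terminal jets exact. On the rotation, add to each $\gamma_\nu$ a polynomial of degree below $n_\nu$, respecting conjugate symmetry. Let $u$ be the real vector of coefficients. The left sides of (15) at $s=S$ form an affine function of $u$, which converges as $T\to\infty$. The limit sends $u=0$ to the planned terminal jets. Its linear part is invertible, because a polynomial of degree below $n_\nu$ is determined by its first $n_\nu$ moments.

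For large $T$, some $u_T\to0$ therefore attains the planned jets exactly. The margins in (13) and in the bound on the correctors preserve admissibility.

At time $TS$, we have $\alpha_{\pm\omega}=\alpha_f$, and every other marginal coordinate is zero. Also $e_s=o(1)$, because $v=O(1/T)$. For small $\alpha_f$ and large $T$, the error lies in $\mathcal E$. $\bullet$

## V. The Exact Condition

We now check that Kalman gains can meet the requirements above.

**Lemma 3.** *Suppose no eigenvalue of $A$ has positive real part and (1) holds. For some $Q>0$ and $R=1$, the steady-state Kalman gain satisfies the hypotheses of Theorem 2 or Theorem 3.*

*Proof:* Let $\pi$ be a real monic Hurwitz polynomial of degree $n$. Suppose that

$$D(\nu)=|\pi(j\nu)|^2-|\chi(j\nu)|^2$$

is positive on $\mathbb R$ and has degree $2n-2$. We first show that $\pi=\chi_K$ for a Kalman gain.

For small $\varepsilon>0$, spectral factorization gives $D(\nu)-\varepsilon\sum_{k<n}\nu^{2k}=|f(j\nu)|^2$, with $f$ real and of degree below $n$. Thus $D(\nu)=p(j\nu)Hp(j\nu)^*$, where $p(s)=(1,s,\dots,s^{n-1})$ and $H>0$ is real. By observability, $C\operatorname{adj}(sI-A)=p(s)U$ with $U$ invertible. Take $Q=U^{-1}HU^{-\top}$. The return-difference identity [16],

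$$|\chi_K(j\nu)|^2=|\chi(j\nu)|^2+\big\|C\operatorname{adj}(j\nu I-A)Q^{1/2}\big\|^2,$$

and uniqueness of the monic Hurwitz factor give $\chi_K=\pi$.

Let $\ell\le1$. If $A$ is Hurwitz, any $Q>0$ works. Otherwise, obtain $\pi$ from $\chi$ by moving every imaginary root left by $\eta$. Then $D$ has the required properties, and

$$\pi/\chi=\prod_{\nu\in\mathcal N}\left(1+\frac{\eta}{s-j\nu}\right)^{m_\nu}.$$

So $c_\nu=\eta^{m_\nu}(1+O(\eta))$, and $c_{0,2}=3\eta^2(1+O(\eta))$ if $m=3$. A small $\eta$ suffices.

Let $\ell\ge2$. Write $\chi=(s^2+\omega^2)^\ell\chi_1$, and take

$$\pi(s)=(s+\Lambda)(s+b)^{2\ell-1}\chi_1(s+\eta),\qquad \Lambda,b,\eta>0.$$

As $\Lambda\to\infty$ and $\eta\to0$,

$$\frac{c_\omega}{\Lambda}\to\frac{(j\omega+b)^{2\ell-1}}{(2j\omega)^\ell},\qquad\frac{c_\nu}{\Lambda}\to0\quad(\nu\ne\pm\omega).$$

As $b$ varies, the argument of the first limit sweeps $2\ell-1\ge3$ right angles. This open range contains the direction of $j$ or $-j$. By Lemma 2, some $b$ puts the limit in the open cone $\mathcal C_\ell$. Then (11) holds for small $\eta$ and all large $\Lambda$.

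Finally, put $\pi_1=\pi/(s+\Lambda)$. Then $D=\Lambda^2|\pi_1(j\nu)|^2+D_1$, where $D_1$ is independent of $\Lambda$ and has degree at most $2n-2$. Since $\pi_1$ is Hurwitz of degree $n-1$, the polynomial $D$ has the required properties for large $\Lambda$. $\bullet$

**Theorem 4.** *Let $(A,C)$ be an observable single-output pair, and let $\bar\sigma>0$. For the noise-free continuous-time filter (2), the following are equivalent.*

*(a) No eigenvalue of $A$ has positive real part, and $m\le\max\{3,\ell+1\}$.*

*(b) There are a steady-state Kalman gain, with $Q>0$ and $R>0$, and a causal adaptation law with values in $[0,\bar\sigma]$, such that $e_t\to0$ for every initial error and every locally integrable outlier signal that vanishes after a finite time.*

*(c) There is a stabilizing gain such that, for $d=0$ and each initial error, some measurable schedule $\sigma_t\in[0,\bar\sigma]$ keeps the error bounded.*

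*The filter in (b) can be chosen to follow the unsaturated KF equation after a finite time.*

*Proof:* Lemma 3, Theorems 2 and 3, and the law of Section III-A show that (a) implies (b) and the last assertion. Clearly (b) implies (c). Theorem 1 shows that (c) implies (a). $\bullet$

**Remark 2.** Condition (a) does not involve $\bar\sigma$. When it holds, an arbitrarily small ceiling suffices, and when it fails, no finite ceiling does. $\bullet$

**Remark 3.** Statement (b) is an existence result. In general $Q$ is a design choice and need not match given noise statistics. The schedules use the exact model and can be long, with large transients. We make no claim about recovery times or persistent noise. $\bullet$

## VI. Application Example

Consider tracking one coordinate of a vehicle from position measurements, with a chain of $m$ integrators as the model. For $K=(k_1,\dots,k_m)^\top$ we have $c_{0,i}=k_i$, and every stabilizing gain has all $k_i>0$.

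*Constant velocity ($m=2$).* By Theorem 2, every Kalman gain with $Q>0$ is recovering. The particular law of [1], however, is not globally convergent. It sets $\sigma=\sqrt\varsigma$, where

$$\dot\varsigma=\lambda_1\varsigma+\gamma_1\varepsilon\,\mathrm e^{-\varepsilon},\qquad\dot\varepsilon=\lambda_2\varepsilon+\gamma_2r^2,\qquad\lambda_i<0<\gamma_i.$$

Start from position error $1$ and a large velocity error $E$. As long as the velocity error exceeds $1+k_1\bar\sigma$, we have $r\ge1+t$. Then $\varepsilon$ grows at least quadratically and $\sigma$ decays exponentially, with constants independent of $E$. The total velocity correction is at most $k_2\int\sigma$, which is bounded independently of $E$. For large $E$, the velocity error never falls to $1+k_1\bar\sigma$, and the position error diverges.

*Constant acceleration ($m=3$).* No constant bound gives global convergence [8], [9]. Since $c_{0,2}=k_2>0$, every stabilizing gain is nevertheless recovering. In its main phase, the schedule opens the bound briefly, about $k_2/(2k_3)$ time units after each sign change of the innovation.

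*Constant jerk ($m=4$).* By Theorem 1, no bounded adaptation, gate or redescending weight gives global convergence with any stabilizing gain.

*Constant jerk with a resonance.* An observable plant with characteristic polynomial $s^4(s^2+1)^\ell$ admits a globally convergent IS-KF exactly when $\ell\ge3$. Adding growing modes can thus make recovery possible, because their oscillation supplies the sign changes that the integrator chain lacks.

## VII. Conclusion

For noise-free, observable, continuous-time linear plants with one output, a steady-state Kalman filter with bounded adaptive saturation can be designed to converge globally exactly when there is no exponentially growing mode and $m\le\max\{3,\ell+1\}$. When this condition fails, tuning the adaptation law cannot help. One must lift the ceiling or give up the fixed direction or sign of the correction. The corresponding conditions for discrete time and for several outputs are not determined here.
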